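# When Does Distribution Matching Distillation Converge?

Claude

*Autonomous unpublished manuscript*

## Abstract

Distribution matching distillation (DMD) turns a diffusion model into a one-step generator by training the generator together with a critic that denoises its samples. In practice it needs a regression loss or several critic updates per generator update. It has not been known whether this need is intrinsic, or how many updates are enough. We answer both questions near a realizable equilibrium. We first show that DMD can be unstable with two data points, exact gradients, arbitrarily small learning rates and a one-neuron critic that represents every required denoiser. For general architectures, we then determine the worst-case number of critic updates up to a factor that is at most two and tends to one with the generator's learning rate. This number is governed by the defect in a Cauchy–Schwarz inequality, which the regression loss reduces. For score identity distillation with matched weights, the defect vanishes and one critic update suffices. The worst-case local cost of DMD is of the order of the product of the generator and critic condition numbers, whereas matched score identity distillation needs only their sum.

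## 1 Introduction

Distribution matching distillation (Yin et al., 2024a) is a widely used way to obtain fast generators from diffusion models. Its update also underlies Diff-Instruct (Luo et al., 2023) and variational score distillation (Wang et al., 2023). The generator follows the difference between two denoisers: a frozen teacher, and a *critic* (or fake score network) trained on the generator's samples.

With a perfect critic, this is gradient descent on a Kullback–Leibler objective. The actual algorithm is less well behaved. Yin et al. (2024b) report that, without a regression loss, statistics such as the average brightness fluctuate and do not settle. They attribute this to the critic's tracking error and use five critic updates per generator update. Later work changes the updates to reduce the tracking cost (Wu et al., 2026a), models the effect of critic lag on the allocation of mass between modes (Wang et al., 2026), and finds that extra updates do not fully compensate for a small critic (Wu et al., 2026b).

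These observations leave open when the coupled iteration converges, and we know of no general theorem that decides this. Two-timescale theory (Borkar, 1997; Heusel et al., 2017) treats the limit of an infinitely fast critic. Results for finite ratios (Fiez & Ratliff, 2021; Li et al., 2022; Zhang et al., 2022) concern zero-sum games, and DMD is not one. Convergence results for drifting flows (Stéphanovitch & Aamari, 2026) involve no learned critic.

We use the approach that Mescheder et al. (2018) developed for GANs, building on Nagarajan & Kolter (2017). They isolate an instability on point-mass data, read off the effect of each remedy from the Jacobian, and extend the analysis to manifolds of equilibria. Their proof relies on the two off-diagonal blocks of the Jacobian being negative transposes of each other. We show that DMD lacks this symmetry and determine what its absence costs.

| Method | Critic | Every $n\ge1$ | Large $n$ | Worst-case cost |
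|---|---|:-:|:-:|:-:|
| DMD | detecting | ✗ | ✗ | |
| DMD | complete | ✗ | ✓ | $\Theta(\chi_G\chi_D)$ |
| DMD with a strong regression loss | complete | ✓ | ✓ | |
| Matched score identity distillation | detecting | ✓ | ✓ | |
| Matched score identity distillation | complete | ✓ | ✓ | $O(\chi_G+\chi_D)$ |

*Table 1. Guarantees of local convergence with $n$ critic updates per generator update. A complete critic can represent every first-order change of the generator's denoiser. A detecting critic need only correlate with each such change. The condition numbers $\chi_G,\chi_D$ are defined in Section 4.4.*

We make three contributions:

- We give a one-neuron counterexample to the local convergence of DMD at any prescribed update ratio.
- We prove matching upper and lower bounds on the number of critic updates, for finite learning rates and general architectures.
- We separate DMD from score identity distillation in the number of gradient steps they need.

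The proofs are collected in the supplementary material.

## 2 Instabilities in distillation

### 2.1 Background

The generator maps a latent variable $z$ to $x=G_\theta(z)$, with law $p_\theta$ and Jacobian $J=\partial_\theta G_\theta(z)$. Let $y=x+\sigma\epsilon$, where $\sigma\sim\pi$ and $\epsilon\sim\mathcal N(0,I)$ are independent of each other and of $z$. The generator's denoiser is $\bar D_\theta(y,\sigma)=\mathrm E[x\mid y,\sigma]$. The teacher $D_*$ is the denoiser of the data distribution $p_{\mathcal D}$. The critic $D_\psi$ is trained on

$$\ell(\theta,\psi)=\tfrac12\,\mathrm E\,|D_\psi(y,\sigma)-x|^2. \tag{1}$$

Any weighting of noise levels in (1) is absorbed into $\pi$.

Write $u_\psi=D_\psi-D_*$. For a weight $w(\sigma)>0$, DMD uses the generator direction

$$g_{\rm DMD}=\mathrm E\big[w\,J^\top u_\psi(y,\sigma)\big]. \tag{2}$$

Score identity distillation (SiD; Zhou et al., 2024) uses

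$$g_{\rm SiD}=\nabla_\theta\,\mathrm E\big[w\,\big(u_\psi\cdot(x-D_*)-\alpha|u_\psi|^2\big)\big], \tag{3}$$

where $\alpha$ is a constant and the derivative passes through both $x$ and $y$. We call the weights *matched* if $w\equiv1$.

One round of training consists of $n$ steps $\psi\leftarrow\psi-\eta\nabla_\psi\ell$, followed by

$$\theta\leftarrow\theta-hP\big(g(\theta,\psi)+\nabla\mathcal R(\theta)\big). \tag{4}$$

Here $\mathcal R$ is an optional regression loss, and $0\prec P\preceq I$ is a fixed symmetric preconditioner. In examples, $\mathcal R=0$ and $P=I$ unless stated otherwise. We denote the map performing one round by $F$.

We study equilibria $(\theta^*,\psi^*)$ with $p_{\theta^*}=p_{\mathcal D}$ and $D_{\psi^*}=D_*$. The step size $\eta$ is *admissible* if $\eta\|\nabla_\psi^2\ell(\theta^*,\psi^*)\|\le1$. Training is *locally convergent* if all nearby initializations converge linearly to the set of equivalent equilibria. It is *unstable* if $F'(\theta^*,\psi^*)$ has an eigenvalue of modulus greater than one. In that case, almost every initialization in some fixed ball around the equilibrium leaves the ball (Lemma A.2).

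### 2.2 The one-neuron problem

**Definition 2.1.** The *one-neuron problem* with scale $r\ge1$ has $z$ uniform on $\{-1,1\}$, a single noise level $\sigma=r/2$, weight $w=1$, and

$$G_\theta(z)=r(z+\theta),\qquad D_\psi(y)=\psi_1+\psi_2\tanh(\psi_3y+\psi_4).$$

The data distribution is $\frac12(\delta_{-r}+\delta_r)$, and the equilibrium is $\theta^*=0$, $\psi^*=(0,r,4/r,0)$.

The generator's denoiser is $\bar D_\theta(y)=r\theta+r\tanh(4y/r-4\theta)$, so the critic can represent it exactly for every $\theta$. Nevertheless, DMD can fail.

**Lemma 2.2.** *There are absolute constants $c,r_0>0$ such that, for $r\ge r_0$ and admissible $\eta$, DMD on the one-neuron problem is unstable whenever $n\eta<c\,r^2h$.*

Thus every fixed ratio $n\eta/h$ fails on some instance, however small the learning rates are. Adapting each learning rate to its own problem does not help. The generator's ideal objective has curvature of order $r^2$, and admissibility forces $\eta=O(r^{-2})$. If $h$ is any fixed fraction of the generator's inverse curvature, then $\Omega(r^2)$ critic updates are necessary.

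With a slightly smaller critic, no number of updates is enough.

**Lemma 2.3.** *If the output bias $\psi_1$ is frozen at $0$, then DMD on the one-neuron problem is unstable for all $r$, $n$, $h>0$ and admissible $\eta$.*

### 2.3 What causes the instability?

Let $\mathcal H$ be the Hilbert space of vector fields $u(y,\sigma)$ with inner product $\langle u,u'\rangle=\mathrm E[u\cdot u']$, taken at $\theta^*$. Three linear maps into $\mathcal H$, all evaluated at the equilibrium, describe the local dynamics:

$$\Phi=\partial_\psi D_\psi,\qquad S=\partial_\theta\bar D_\theta,\qquad 
\Gamma a=\begin{cases}w\,\mathrm E[Ja\mid y,\sigma]&\text{for DMD},\\ w\,Sa&\text{for SiD}.\end{cases}$$

When the generator moves by $a$, the critic is asked to learn $Sa$. The generator then reads the critic through $\Gamma a$.

**Lemma 2.4.** *Under Assumptions I and II of Section 4, the Jacobian of the vector field $(-g,-\nabla_\psi\ell)$ at the equilibrium is*

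$$\begin{pmatrix}0&-\Gamma^\top\Phi\\ \Phi^\top S&-\Phi^\top\Phi\end{pmatrix}. \tag{5}$$

*The matrix $H=\Gamma^\top S$ is symmetric and positive semidefinite, and $\ker H=\ker S$.*

If $\Gamma=S$, then (5) has the form that Mescheder et al. (2018) found for GANs with zero-centered gradient penalties. For DMD, the two maps differ.

To see the consequence, let $\Pi_j$ be the spectral projections of the critic's tangent kernel $K=\Phi\Phi^\top$. Once the critic has learned the $j$th component of $Sa$, that component exerts a restoring force $\langle\Gamma a,\Pi_jSa\rangle$. If the critic can learn all of $Sa$, these forces sum to $a^\top Ha\ge0$. Individual forces can be negative, however, and the critic may learn those components first.

In the one-neuron problem, moving the generator to the right raises both plateaus of the denoiser and lowers it near the transition between them. The hidden bias learns the second effect quickly, while the output bias learns the first slowly. In the meantime $u_\psi$ is negative on average, and (2) moves the generator further to the right. This resembles the divergence of semi-gradient temporal-difference learning (Baird, 1995; Tsitsiklis & Van Roy, 1997), although here the critic is trained on the current generator's own distribution.

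## 3 Stabilization strategies

We now test three remedies on the one-neuron problem. Throughout this section, $\eta$ is admissible.

### 3.1 More critic updates

The rule of Yin et al. (2024b) works once the slow component of the critic is fast enough. In particular, Lemma 2.2 is tight up to a constant.

**Lemma 3.1.** *There is an absolute constant $C$ such that DMD is locally convergent if $hr^2\le1/3$ and $n\eta\ge Cr^2h$.*

### 3.2 Regression loss

Yin et al. (2024a) regress the generator onto precomputed outputs. In our example, this corresponds to $\mathcal R(\theta)=\frac\gamma2\mathrm E|G_\theta(z)-G_0(z)|^2$.

**Lemma 3.2.** *If $\gamma\ge3/2$ and $hr^2\le1/(3+\gamma)$, then DMD with this regression loss is locally convergent for every $n\ge1$.*

### 3.3 Score identity distillation

Matched SiD has $\Gamma=S$ for every $\alpha$. For $\alpha=1/2$, this reflects the known zero-sum formulation of the method (Gushchin et al., 2025; Kornilov et al., 2026).

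**Lemma 3.3.** *If $hr^2\le1/3$, then SiD is locally convergent for every $\alpha$ and every $n\ge1$, whether or not $\psi_1$ is frozen.*

The difference between the two rules can be written as one term. For $\alpha=0$, write the expectation over $y$ in (3) as an integral against the Gaussian density centered at $x$. Differentiating in $x$ at fixed $y$ gives

$$g_{\rm SiD}=g_{\rm DMD}+\mathrm E\Big[\frac w\sigma\,\big(u_\psi\cdot(x-D_*)\big)\,J^\top\epsilon\Big].$$

DMD omits this likelihood-ratio term, in line with its interpretation as stop-gradient moment matching (Salimans et al., 2024).

## 4 General convergence results

### 4.1 Assumptions

As in Mescheder et al. (2018), we consider the realizable case and allow redundant parameterizations.

**Assumption I.** We have $p_{\theta^*}=p_{\mathcal D}$ and $D_{\psi^*}=D_*$. The point $\theta^*$ minimizes $\mathcal R$, and $S\neq0$.

**Assumption II.** The probability measure $\pi$ has compact support in $(0,\infty)$, the weight $w$ is bounded, and $\mathcal R$ is $C^2$. The generator is $C^2$ in $\theta$, with derivatives of orders $0,1,2$ bounded uniformly in $z$ and locally uniformly in $\theta$. The critic is $C^2$ in $(\psi,y)$, with derivatives of orders $0,1,2$ growing at most polynomially in $y$, uniformly in $\sigma$ and locally uniformly in $\psi$.

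Let $R=\nabla^2\mathcal R(\theta^*)\succeq0$, and define

$$\mathcal M_G=\{\theta: p_\theta=p_{\mathcal D},\ \mathcal R(\theta)=\mathcal R(\theta^*)\},\qquad \mathcal M_D=\{\psi:D_\psi=D_*\}.$$

**Assumption III.** Near the equilibrium, $\mathcal M_G$ and $\mathcal M_D$ are $C^1$ manifolds. Their tangent spaces at the equilibrium are $\ker S\cap\ker R$ and $\ker\Phi$.

Assumption III holds automatically if $S$ and $\Phi$ are injective. All three assumptions are in force for the rest of this section.

We call the critic *complete* if $\operatorname{range}S\subseteq\operatorname{range}\Phi$. We call it *detecting* if $\ker\Phi^\top S=\ker S$. Complete critics are detecting. The critic of Lemma 2.2 is complete, and that of Lemma 2.3 is only detecting. We write $\mu$ for the smallest positive eigenvalue of $K$. By Lemma 2.4, admissibility means $\eta\|K\|\le1$.

### 4.2 The number of critic updates

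Define the *defect* $\Delta$ and the generator's curvature scale $L$ by

$$\Delta=\max_{|a|\le1}\Big[\tfrac12\big(\|\Gamma a\|\|Sa\|-\langle\Gamma a,Sa\rangle\big)-a^\top Ra\Big],\qquad L=\|\Gamma\|\|S\|+\|R\|. \tag{6}$$

Neither depends on the critic, and $0\le\Delta\le L$. The next two theorems apply to both rules (2) and (3).

**Theorem 4.1.** *Let the critic be complete, let $\eta$ be admissible, and let $hL\le1$. If*

$$(1-\eta\mu)^n\,(1+h\Delta)^{1+hL}<1,$$

*then training is locally convergent to $\mathcal M_G\times\mathcal M_D$ for every $0\prec P\preceq I$.*

This condition is essentially optimal for every generator and data distribution.

**Theorem 4.2.** *Fix the generator, the data, $\pi$, $w$ and $\mathcal R$. Let $n\ge1$ and $h,\eta,\mu>0$, with $\eta\mu<1$.*

*(a) If $(1-\eta\mu)^n(1+h\Delta)>1$, then training is unstable for some $0\prec P\preceq I$ and some complete critic whose kernel has positive spectrum $\{\mu,1/\eta\}$. For a generator with one parameter, one can take $P=1$.*

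*(b) Suppose that $\mathcal R=0$, that $S$ is injective, and that $\operatorname{range}\Gamma\ne\operatorname{range}S$. There is $c>0$, depending only on $\Gamma$ and $S$, such that whenever $hL\le1$ and $n\eta\mu\le ch$, some complete critic with this spectrum makes training unstable with $P=I$.*

To compare the bounds, set

$$n_{\rm critical}=\frac{\log(1+h\Delta)}{-\log(1-\eta\mu)}.$$

More than $(1+hL)\,n_{\rm critical}$ updates always suffice, and fewer than $n_{\rm critical}$ can fail. The threshold involves neither the number of parameters nor the smallest positive eigenvalue of $H$.

For small $hL$ and $\eta\mu$, the threshold becomes $n\eta\mu=h\Delta$. If $R=\gamma I$ and $\Delta_0$ is the defect without regression, the limiting condition for convergence is

$$\frac{n\eta\mu}{h}+\gamma>\Delta_0 .$$

In this sense, the regression loss of Yin et al. (2024a) and the extra updates of Yin et al. (2024b) are interchangeable.

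Can a better weighting of noise levels remove the defect? For DMD, a trainable output bias already rules this out.

**Proposition 4.3.** *Consider DMD with $\mathcal R=0$. Suppose that a parameter direction $a$ satisfies $Ja=e$ for all $z$, where $e$ is a fixed vector and $e\cdot x$ is not almost surely constant under $p_{\mathcal D}$. Then $Sa$ is not a multiple of $\Gamma a$. In particular, $\Delta>0$ for every $\pi$ and $w$.*

### 4.3 Convergence at every update ratio

For matched SiD we have $\Delta=0$. In this case, completeness can be weakened as well.

Let $\vartheta$ be the spectral radius of the map induced by $F'(\theta^*,\psi^*)$ on the quotient by the tangent space of $\mathcal M_G\times\mathcal M_D$. This is the local contraction factor per round. Let $\Pi$ be the orthogonal projection onto $\operatorname{range}\Phi$.

**Theorem 4.4.** *Consider matched SiD with any $\alpha$, with $\mathcal R=0$ and $P=I$, and with a detecting critic. Let $m$ be the smallest positive eigenvalue of $S^\top\Pi S$. For every $n\ge1$, admissible $\eta$ and $hL\le1$, training is locally convergent, and*

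$$\vartheta\le\max\{(1-\eta\mu)^{n/2},\ 1-hm\}.$$

Given Lemma 2.4, convergence for sufficiently small learning rates follows from the argument of Mescheder et al. (2018). The explicit rate is in the spirit of the analysis of alternating descent-ascent by Zhang et al. (2022).

### 4.4 The cost of stability

DMD with a complete critic can always be stabilized by slowing down the generator. We now determine the price. Assume that $\mathcal R=0$, $P=I$, $S$ is injective and the critic is complete. Define

$$\chi_G=\frac{L}{\lambda_{\min}(H)},\qquad \chi_D=\frac{\|K\|}{\mu},\qquad \mathrm{cost}=\frac{n+1}{\log(1/\vartheta)},$$

with infinite cost if $\vartheta\ge1$. The cost is the asymptotic number of gradient steps needed to reduce the error by a factor $\mathrm e$.

**Theorem 4.5.**

*(a) With suitable $n,\eta,h$, matched SiD has cost at most $2\chi_G+4\chi_D$.*

*(b) With suitable $n,\eta,h$, DMD has cost at most $110\,\chi_G\chi_D$.*

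*(c) For every $\pi$ and $w$, there is $c>0$ with the following property. For all sufficiently large $\chi_G$ and $\chi_D$, there is an instance with these condition numbers, two data points and five parameters, on which DMD has cost at least $c\,\chi_G\chi_D$ for every choice of $n,\eta,h$. With the same generator and critic, matched SiD achieves cost $O(\chi_G+\chi_D)$.*

## 5 Conclusion

The instability of DMD does not require sampling noise, an inaccurate teacher or a critic of limited capacity. It can arise because the generator reads the critic in a different direction from the one in which the critic is trained. The defect $\Delta$ measures this mismatch and determines the worst-case number of critic updates. A regression loss offsets the defect, and matched score identity distillation eliminates it.

Our results are local and concern population gradients with fixed learning rates. They do not cover guidance, sample-dependent weights, adaptive optimizers or an additional GAN loss. The general lower bounds use critics constructed for the purpose. We have run no experiments, and how close large networks come to this worst case remains an empirical question.

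---

# Supplementary Material

## A Preliminaries

### A.1 Fixed point iterations

We use the following result, stated here without coordinates.

**Theorem A.1** (Mescheder et al., 2018, Theorem A.3 and Remark A.6). *Let $F$ be $C^1$ near a point of a $C^1$ manifold $\mathcal M$ of fixed points. Suppose that the map induced by the Jacobian at this point on the quotient by the tangent space of $\mathcal M$ has spectral radius less than one. Then iterates started nearby converge linearly to $\mathcal M$.*

The following converse is a standard cone argument.

**Lemma A.2.** *Suppose that the Jacobian $A$ of a $C^1$ map $F$ at a fixed point has an eigenvalue of modulus greater than one. Then, for a small closed ball around the fixed point, the set of points whose orbits stay in the ball has measure zero.*

*Proof.* Let $E_1$ be the spectral subspace for the eigenvalues outside the closed unit disc, and let $E_2$ be its invariant complement. Choose norms and constants $b_1>b_2>1$ such that $A$ expands $E_1$ by at least $b_1$ and $E_2$ by at most $b_2$. Use the maximum of the two norms on $E_1\oplus E_2$. On a small ball, $F-A$ is $\varepsilon$-Lipschitz with $b_1-\varepsilon\ge b_2+\varepsilon$.

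Suppose that the difference $(d_1,d_2)$ of two points in the ball satisfies $|d_1|\ge|d_2|$. Then so does the difference of their images, and $|d_1|$ grows by a factor of at least $b_1-\varepsilon>1$. Hence each translate of $E_1$ contains at most one point whose orbit stays in the ball. The set of such points is closed, and Fubini's theorem gives the claim. ∎

### A.2 Linearization

*Proof of Lemma 2.4.* Derivatives of $\bar D_\theta$ are polynomials in posterior expectations of quantities that grow at most polynomially in $y$. Thus $\bar D_\theta$ has the regularity required of a critic in Assumption II. Dominated convergence justifies the differentiations below and shows that $F$ is $C^1$.

Conditioning on $(y,\sigma)$ gives $\nabla_\psi\ell=\mathrm E[(\partial_\psi D_\psi)^\top(D_\psi-\bar D_\theta)]$. The last factor vanishes at the equilibrium. The derivative in direction $(a,b)$ is therefore $\Phi^\top(\Phi b-Sa)$.

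Both rules satisfy $g(\theta,\psi^*)=0$ for all $\theta$, so the upper left block is zero. For DMD, $\partial_\psi g\,b=\mathrm E[wJ^\top\Phi b]=\Gamma^\top\Phi b$. For SiD, the term $|u_\psi|^2$ does not contribute at first order, and

$$\partial_\psi g\,b=\nabla_\theta\,\mathrm E[w\,\Phi b\cdot(\bar D_\theta-D_*)]\big|_{\theta^*}=(wS)^\top\Phi b .$$

This proves (5).

The claims about $H$ are immediate for SiD. For DMD, let $p_{\theta,\sigma}$ be the density of $y$ given $\sigma$, and put

$$s_a=a\cdot\nabla_\theta\log p_{\theta,\sigma}(y)\big|_{\theta^*}=\sigma^{-1}\mathrm E[Ja\cdot\epsilon\mid y,\sigma].$$

Tweedie's formula $\bar D_\theta=y+\sigma^2\nabla_y\log p_{\theta,\sigma}$ gives $Sa=\sigma^2\nabla_ys_a$. Gaussian integration by parts in $\epsilon$ now yields

$$\langle\Gamma a,Sa'\rangle=\mathrm E[w\sigma^2Ja\cdot\nabla_y s_{a'}]=\mathrm E[w\sigma(Ja\cdot\epsilon)s_{a'}]=\mathrm E[w\sigma^2s_as_{a'}].$$

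Hence $H$ is symmetric and positive semidefinite. If $a^\top Ha=0$, then $s_a=0$ and therefore $Sa=0$. The reverse inclusion of kernels is clear. ∎

Write $F'$ for the Jacobian of one round at the equilibrium, and let $F'(a,b)=(a_+,b_+)$. Put $u=\Phi b$, $u_+=\Phi b_+$ and $T=(I-\eta K)^n$. Each linearized critic step replaces $u$ by $u-\eta K(u-Sa)$, so

$$u_+=Tu+(I-T)Sa,\qquad a_+=a-hP(\Gamma^\top u_++Ra),\qquad b_+-b\perp\ker\Phi. \tag{7}$$

Every point of $\mathcal M_G\times\mathcal M_D$ is fixed by $F$. Denote the tangent space of this manifold at the equilibrium by $\mathcal T$.

**Lemma A.3.** *Let $\eta$ be admissible. Suppose that $\Gamma^\top\Pi S$ is symmetric and positive semidefinite, with kernel $\ker S$. Then $1$ is not an eigenvalue of the map induced by $F'$ on the quotient by $\mathcal T$.*

*Proof.* Suppose that $(a_+-a,b_+-b)\in\mathcal T$. By (7), $b_+=b$, so $(I-T)(u-Sa)=0$. Since $I-T$ is invertible on $\operatorname{range}\Phi$ and vanishes on its orthogonal complement, $u=\Pi Sa$.

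Put $M=R+\Gamma^\top\Pi S$, which is symmetric with kernel $\ker S\cap\ker R$. The vector $a_0=a_+-a=-hPMa$ lies in $\ker M$. Therefore $a_0^\top P^{-1}a_0=-h\,a_0^\top Ma=0$. It follows that $Ma=0$ and then $u=0$, so $(a,b)\in\mathcal T$. ∎

### A.3 The eigenvalue equation

Let $k_j$ be the positive eigenvalues of $K$, with spectral projections $\Pi_j$. Define

$$t_j=(1-\eta k_j)^n,\qquad \tau=(1-\eta\mu)^n,\qquad f_t(\lambda)=\frac{\lambda(1-t)}{\lambda-t}.$$

For admissible $\eta$, we have $0\le t_j\le\tau<1$. We complexify all spaces and take inner products to be antilinear in the first argument.

**Lemma A.4.** *Let $\eta$ be admissible. A number $\lambda\notin[0,\tau]\cup\{1\}$ is an eigenvalue of $F'$ if and only if some $a\neq0$ satisfies*

$$(\lambda-1)P^{-1}a+hRa+h\sum_jf_{t_j}(\lambda)\,\Gamma^\top\Pi_jSa=0. \tag{8}$$

*Proof.* For an eigenvector $(a,b)$, equation (7) and $\lambda\ne1$ give $b\perp\ker\Phi$ and $u=(\lambda-T)^{-1}(I-T)Sa$. In particular, $a\ne0$ and $u_+=\lambda u=\sum_jf_{t_j}(\lambda)\Pi_jSa$. The equation $a_+=\lambda a$ is then (8). Conversely, these formulas define an eigenvector from any nonzero solution of (8). ∎

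Normalize a solution by $\langle a,P^{-1}a\rangle=1$, which implies $|a|\le1$. Pairing (8) with $a$ gives

$$\lambda-1+h\rho+h\sum_jc_jf_{t_j}(\lambda)=0,\qquad \rho=\langle a,Ra\rangle,\quad c_j=\langle\Gamma a,\Pi_jSa\rangle. \tag{9}$$

For a generator with one parameter and $P=1$, taking a Schur complement in (7) shows that the characteristic polynomial of $F'$ has the factor

$$\prod_j(\lambda-t_j)\cdot\Big(\lambda-1+h\rho+h\sum_jc_jf_{t_j}(\lambda)\Big), \tag{10}$$

where $a=1$. This last statement holds for every $\eta>0$.

**Lemma A.5.** *Consider (10) with two modes and $\rho=0$. Suppose that $c_1<0<c_1+c_2$, put $M=4c_2/|c_1|$, and assume $0<Mk_2\le k_1\le1/\eta$. If no root lies outside the closed unit disc, then*

$$h\le C\min\{1,n\eta k_2\},\qquad C=\max\Big\{\frac{16M}{|c_1|},\ \frac{8(2M+1)^3}{c_1+c_2}\Big\}.$$

*Proof.* Since $1-t_2\le\min\{1,n\eta k_2\}$, it suffices to show $h\le C(1-t_2)$. Put $\kappa_j=1/t_j-1$, allowing $\kappa_1=\infty$. The function $k\mapsto(1-\eta k)^{-n}-1$ is convex and vanishes at zero, so $\kappa_1\ge M\kappa_2$. For $\lambda=1/(1-s)$, we have $f_{t_j}(\lambda)=\kappa_j/(\kappa_j+s)$.

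Suppose first that $s:=M\kappa_2\le1/2$. At the corresponding $\lambda>1$, we have $\lambda-1\le2s$, $f_{t_1}\ge1/2$ and $f_{t_2}\le1/M$. The bracket in (10) is thus at most $2s-h|c_1|/4$. It tends to $+\infty$ as $\lambda\to\infty$ and has no zero in $(1,\infty)$, so $h\le8M\kappa_2/|c_1|$. Finally, $\kappa_2=(1+\kappa_2)(1-t_2)\le2(1-t_2)$.

Suppose instead that $M\kappa_2>1/2$. Then $1-t_1\ge1-t_2>1/(2M+1)$. A monic cubic with roots in the closed unit disc has modulus at most $8$ at $\lambda=1$. Hence $h(c_1+c_2)(1-t_1)(1-t_2)\le8$, which gives the claim. ∎

## B Proofs for the one-neuron problem

Let $\xi=4y/r$ and $\phi=\operatorname{sech}^2\xi$. At the equilibrium, $\xi=4z+2\epsilon$, so its law does not depend on $r$. We have

$$\Gamma=r,\qquad S=r(1-4\phi),\qquad \Phi=\big(1,\ \tanh\xi,\ r^2\xi\phi/4,\ r\phi\big).$$

The four features are linearly independent, and Assumptions I–III hold. The second and third features are odd, while $\Gamma$, $S$ and the other two features are even. The coordinates $(\psi_2,\psi_3)$ therefore decouple in (7).

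Put $m_1=\mathrm E\phi$ and $m_2=\mathrm E\phi^2$. The density of $\xi$ is proportional to $e^{-\xi^2/8}\cosh\xi$. Both $\operatorname{sech}^2\xi$ and $e^{-\xi^2/8}$ decrease in $|\xi|$, so Chebyshev's association inequality gives

$$\frac{m_2}{m_1}=\frac{\int\operatorname{sech}^3\xi\;e^{-\xi^2/8}\,d\xi}{\int\operatorname{sech}\xi\;e^{-\xi^2/8}\,d\xi}\ \ge\ \frac{\int\operatorname{sech}^3\xi\,d\xi}{\int\operatorname{sech}\xi\,d\xi}=\frac12 .$$

Consequently,

$$c_*:=\frac{\langle1,\phi\rangle\langle\phi,1-4\phi\rangle}{\|\phi\|^2}=\frac{m_1(m_1-4m_2)}{m_2}<0. \tag{11}$$

On the other hand, $H=r^2(1-4m_1)>0$ by Lemma 2.4.

*Proof of Lemma 2.2.* On $\operatorname{span}(1,\phi)$, the kernel is $1\otimes1+r^2\phi\otimes\phi$. Its eigenvalues satisfy $k_1\ge r^2m_2$ and $0<k_2\le1$. The upper bound follows by testing on a unit vector orthogonal to $\phi$.

As $r\to\infty$, the top eigenspace converges to $\operatorname{span}(\phi)$. Thus $c_1/r^2\to c_*<0$, while $(c_1+c_2)/r^2=1-4m_1>0$. Apply Lemma A.5 with step size $hr^2$ and coefficients $c_j/r^2$. Its constants $M$ and $C$ stay bounded as $r\to\infty$, and $k_1\ge Mk_2$ for large $r$. So if training is not unstable, then $hr^2\le C'n\eta$ for an absolute constant $C'$. ∎

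*Proof of Lemma 2.3.* The only even feature is now $r\phi$. By (11), the polynomial (10) is $(\lambda-1)(\lambda-t)+hr^2c_*(1-t)\lambda$ for some $t\in[0,1)$. It is negative at $\lambda=1$ and therefore has a real root greater than one. ∎

*Proof of Lemmas 3.1–3.3.* We use Theorems 4.1 and 4.4, which are proved independently below. Since $|1-4\phi|\le3$ and $H>0$, we have

$$L\le(3+\gamma)r^2,\qquad \Delta\le r^2\max\{3/2-\gamma,\,0\},$$

where $\gamma=0$ in the absence of regression. The full critic is complete. Its features are those for $r=1$ multiplied by factors of at least one, so $\mu\ge\mu_0$ for an absolute constant $\mu_0>0$.

The condition of Theorem 4.1 holds whenever $n\eta\mu>2h\Delta$. This proves Lemma 3.1 with $C=4/\mu_0$. It also proves Lemma 3.2, where $\Delta=0$. By (11), $\langle\phi,S\rangle\ne0$, so the critic remains detecting when $\psi_1$ is frozen. Lemma 3.3 follows from Theorem 4.4. ∎

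## C Proofs of the general results

### C.1 Convergence

Write $B[p,q]$ for the closed complex disc whose diameter is the real interval $[p,q]$, and let

$$\mathcal B=B[1-hL,\ 1+h\Delta].$$

The next lemma is the main step. It uses the ideas of sector bounds and multipliers from control theory (Zames, 1966; Lessard et al., 2016).

**Lemma C.1.** *Let the critic be complete and $\eta$ admissible. Let $\lambda\ne1$ be an eigenvalue of $F'$ with $|\lambda|>\tau$. With $a$ as in (9), put $\beta=h(1-\tau)\langle a,(H+R)a\rangle\ge0$. Then*

$$\lambda+\frac{\beta\lambda}{\lambda-1}\in\tau\mathcal B. \tag{12}$$

*If $|\lambda|\ge1$, then also $\lambda\in\mathcal B$.*

*Proof.* Put $\nu=\langle a,Ha\rangle$ and $N=\|\Gamma a\|\|Sa\|$.

*Step 1: the defect bounds complex directions.* Write $e^{i\varphi}a=a_1+ia_2$ with $a_1,a_2$ real. The quantity $\|\Gamma a_1\|\|Sa_2\|-\|\Gamma a_2\|\|Sa_1\|$ changes sign when $\varphi$ increases by $\pi/2$, so it vanishes for some $\varphi$. For this phase, Lagrange's identity gives

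$$N=\|\Gamma a_1\|\|Sa_1\|+\|\Gamma a_2\|\|Sa_2\|.$$

The numbers $\nu$ and $\rho$ also split into contributions from $a_1$ and $a_2$, because $H$ and $R$ are real and symmetric. The expression maximized in (6) is homogeneous of degree two, and $|a_1|^2+|a_2|^2\le1$. Therefore

$$\tfrac12(N-\nu)-\rho\le\Delta .$$

Since $\nu\le N$, we also have $\frac12(N+\nu)+\rho\le L$.

*Step 2: a disc containing all weighted sums.* Completeness gives $\sum_jc_j=\nu$, and Cauchy–Schwarz gives $\sum_j|c_j|\le N$. For any $\zeta_j\in B[0,1]$, it follows that $|\sum_jc_j\zeta_j-\nu/2|\le N/2$. By Step 1,

$$1-h\rho-h\sum_jc_j\zeta_j\in\mathcal B. \tag{13}$$

For $t\in[0,1)$ and $|\omega|\ge1$, the number $1/f_t(\omega)=(1-t/\omega)/(1-t)$ has real part at least one. Also, $f_1(\omega)=0$ for $\omega\ne1$. Hence

$$f_t(\omega)\in B[0,1]\qquad\text{for }t\in[0,1],\ |\omega|\ge1,\ \omega\ne1. \tag{14}$$

If $|\lambda|\ge1$, then (9), (13) and (14) show that $\lambda\in\mathcal B$.

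*Step 3: the multiplier.* If $\tau=0$, then (12) is (9) multiplied by $\lambda/(\lambda-1)$. Otherwise, partial fractions give, for $t\in[0,\tau]$,

$$\frac{\lambda-\tau}{\lambda-1}\,f_t(\lambda)=\frac{(1-\tau)\lambda}{\lambda-1}+\tau f_{t/\tau}(\lambda/\tau).$$

Multiply (9) by $(\lambda-\tau)/(\lambda-1)$ and apply this identity, using $f_0=1$ for the term $h\rho$. We obtain

$$\lambda+\frac{\beta\lambda}{\lambda-1}=\tau\Big(1-h\rho-h\sum_jc_jf_{t_j/\tau}(\lambda/\tau)\Big).$$

Since $|\lambda/\tau|>1$, equations (13) and (14) give (12). ∎

*Proof of Theorem 4.1.* Completeness gives $\Gamma^\top\Pi S=H$, so Lemma A.3 applies. By Theorem A.1, it remains to exclude eigenvalues $\lambda\ne1$ with $|\lambda|\ge1$.

Suppose that $\lambda$ is such an eigenvalue. Put $\delta=h\Delta$ and $l=hL\le1$. The inclusion $\lambda\in\mathcal B$ reads

$$|\lambda|^2-(2-l+\delta)\operatorname{Re}\lambda+(1-l)(1+\delta)\le0 .$$

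Using $|\lambda|\ge1$, we obtain

$$\operatorname{Re}\lambda\ \ge\ 1-\frac{l\delta}{2-l+\delta}\ \ge\ 1-\frac{l\delta}{1+\delta}\ \ge\ (1+\delta)^{-l}.$$

The last step is Bernoulli's inequality $(1-s)^l\le1-ls$, with $s=\delta/(1+\delta)$.

On the other hand, $\lambda/(\lambda-1)=1/(1-1/\lambda)$ has nonnegative real part. Taking real parts in (12) gives $\operatorname{Re}\lambda\le\tau(1+\delta)$. The two bounds imply $\tau(1+\delta)^{1+l}\ge1$, contrary to the hypothesis. ∎

### C.2 Lower bounds

**Lemma C.2.** *Let $E$ be a subspace with $\operatorname{range}S\subseteq E\subseteq\operatorname{range}S+\operatorname{range}\Gamma$. Every positive definite operator $K$ on $E$ is the kernel of a complete critic with $\dim E$ parameters that satisfies Assumptions I–III. If $S$ is injective, this critic represents every $\bar D_\theta$ exactly.*

*Proof.* Let $S^+$ be the pseudoinverse of $S$. For $\psi\in E$, in orthonormal coordinates, define

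$$D_\psi=\bar D_{\theta^*+S^+K^{1/2}\psi}+(I-SS^+)K^{1/2}\psi .$$

The fields in $E$ are smooth in $y$, with derivatives of polynomial growth, so Assumption II holds. At $\psi^*=0$, we have $D_0=D_*$ and $\Phi=K^{1/2}$, which is injective with range $E$. If $S$ is injective, the choice $\psi=K^{-1/2}S(\theta-\theta^*)$ gives $D_\psi=\bar D_\theta$. ∎

Suppose that $\Gamma a$ and $Sa$ are linearly independent. Let $v$ be the unit vector in the direction of $\Gamma a/\|\Gamma a\|-Sa/\|Sa\|$. Then $Sa$ is not a multiple of $v$, and direct calculation gives

$$\langle\Gamma a,v\rangle\langle v,Sa\rangle=-\tfrac12\big(\|\Gamma a\|\|Sa\|-\langle\Gamma a,Sa\rangle\big). \tag{15}$$

Our critics will learn the direction $v$ first.

*Proof of Theorem 4.2.* (a) The hypothesis implies $\Delta>0$. The maximum in (6) is therefore attained at a unit vector $a$. Since $\langle\Gamma a,Sa\rangle\ge0$, the fields $\Gamma a$ and $Sa$ are linearly independent.

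Take $E=\operatorname{range}S+\operatorname{span}(v)$. Let $K$ equal $1/\eta$ on $v$ and $\mu$ on its orthogonal complement in $E$, and apply Lemma C.2. Then $t_1=0$ and $t_2=\tau$.

Consider first the singular matrix $P_0=aa^\top$ in place of $P$. The map (7) preserves the subspace on which the generator component is a multiple of $a$. On that subspace it is the map of a one-parameter generator. By (15), $\rho+c_1=-\Delta$, so (10) has the factor

$$(\lambda-1-h\Delta)(\lambda-\tau)+hc_2(1-\tau)\lambda .$$

The product of its roots is $\tau(1+h\Delta)>1$, so one root lies outside the closed unit disc. By continuity of eigenvalues, training is unstable for $P=P_0+\varepsilon(I-P_0)$ with small $\varepsilon>0$. If the generator has one parameter, then $P=1$.

(b) Let $q$ be the number of generator parameters. Since $H$ is positive definite, both $\Gamma$ and $S$ have rank $q$. The singular value decomposition gives orthonormal bases $(e_i)$ of $\operatorname{range}\Gamma$ and $(e_i')$ of $\operatorname{range}S$ with $\langle e_i,e'_j\rangle=\omega_i\delta_{ij}$ and $0<\omega_i\le1$. Because the ranges differ, we may assume $\omega_1<1$.

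Let $\Pi_1$ be the orthogonal projection onto $\operatorname{span}(e_1-e_1',e_2',\dots,e_q')$. The matrix $(\langle e_i,\Pi_1e_j'\rangle)$ is diagonal, with entries $-(1-\omega_1)/2,\omega_2,\dots,\omega_q$. Comparing with $\det H>0$, we get $\det(\Gamma^\top\Pi_1S)<0$.

Let $E=\operatorname{range}S+\operatorname{span}(e_1)$, and let $\Pi_2$ be the projection complementary to $\Pi_1$ in $E$. Apply Lemma C.2 with $K=\eta^{-1}\Pi_1+\mu\Pi_2$. By Lemma A.4, every zero in $(1,\infty)$ of

$$d(\lambda)=\det\Big(\frac{\lambda-1}{h}I+\Gamma^\top\Pi_1S+f_\tau(\lambda)\,\Gamma^\top\Pi_2S\Big)$$

is an eigenvalue of $F'$. There is $c_0>0$, depending only on $\Gamma$ and $S$, such that $d(\lambda)<0$ whenever $(\lambda-1)/h$ and $f_\tau(\lambda)$ both lie in $[0,c_0]$. At $\lambda=1+c_0h$, we have

$$0\le f_\tau(\lambda)\le\frac{\lambda\,n\eta\mu}{\lambda-1}\le\frac{(1+c_0/L)\,c}{c_0},$$

which is at most $c_0$ if $c$ is small enough. Since $d(\lambda)>0$ for large $\lambda$, the function $d$ has a zero in $(1,\infty)$. ∎

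*Proof of Proposition 4.3.* We have $\Gamma a=we\ne0$ and $s_a=-e\cdot\nabla_y\log p_{\theta^*,\sigma}$. By Tweedie's formula,

$$Sa=e-\partial_eD_*, \tag{16}$$

where $\partial_e$ is the derivative in $y$ along $e$.

Suppose that $Sa$ is a multiple of $\Gamma a$. Then, for some $\sigma$, the continuous function

$$\partial_e(e\cdot D_*)=\sigma^{-2}\operatorname{Var}(e\cdot x\mid y,\sigma)$$

is constant in $y$. The data are bounded by Assumption II, so $e\cdot D_*$ is bounded and the constant must be zero. The posterior has a positive density with respect to $p_{\mathcal D}$. Hence $e\cdot x$ is almost surely constant, which is a contradiction. ∎

### C.3 Matched score identity distillation

*Proof of Theorem 4.4.* Here $\Gamma=S$. Since the critic is detecting, $S^\top\Pi S$ has kernel $\ker S$, and Lemma A.3 applies. It suffices to bound the eigenvalues $\lambda\notin[0,\tau]\cup\{1\}$.

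By (8), the corresponding unit vector $a$ lies in the range of $S^\top$, which is orthogonal to $\ker S$. Thus $c_j=\|\Pi_jSa\|^2\ge0$ and $m\le\sum_jc_j\le L$.

Suppose that $\lambda$ is real. If $\lambda>1$, the left side of (9) is positive, which is impossible. If $\lambda<0$, then $f_{t_j}(\lambda)\in(0,1]$, and (9) gives the contradiction $\lambda\ge1-hL\ge0$. Hence $\tau<\lambda<1$. In this range $f_{t_j}(\lambda)\ge1$, so $\lambda\le1-hm$.

Suppose that $\lambda$ is not real. Put $d_j=hc_j(1-t_j)|\lambda|^2/|\lambda-t_j|^2\ge0$. Multiplying (9) by $\bar\lambda$ gives

$$|\lambda|^2-\bar\lambda+\sum_jd_j(\bar\lambda-t_j)=0 .$$

The imaginary part shows that $\sum_jd_j=1$. Therefore $|\lambda|^2=\sum_jd_jt_j\le\tau$. This proves the bound on $\vartheta$, and Theorem A.1 gives convergence. ∎

### C.4 Cost bounds

*Proof of Theorem 4.5.* (a) Take $n=1$, $\eta=1/\|K\|$ and $h=1/L$. For a complete critic, $m=\lambda_{\min}(H)$. Theorem 4.4 gives $\log(1/\vartheta)\ge\min\{1/(2\chi_D),1/\chi_G\}$, and the claim follows.

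(b) Take $n=\lceil3\chi_D\rceil$, $\eta=1/\|K\|$ and $h=1/(2L)$. Then $\tau\le e^{-3}<1/8$, and every point of $\mathcal B$ has modulus at most $3/2$.

Let $\lambda\ne1$ be an eigenvalue with $|\lambda|\ge1/2$. In Lemma C.1 we have $7/(16\chi_G)\le\beta\le1/2$. By (12), the number $\omega=1+\beta/(\lambda-1)$ satisfies $|\omega|\le1/2$. Since $\lambda=1-\beta/(1-\omega)$,

$$|\lambda|^2=1-\frac{\beta\,(2\operatorname{Re}(1-\omega)-\beta)}{|1-\omega|^2}\le1-\frac{2\beta}{9}\le1-\frac1{11\chi_G}.$$

The final bound also holds for eigenvalues with $|\lambda|<1/2$. Together with Lemma A.3, this gives $\log(1/\vartheta)\ge1/(22\chi_G)$. The claim follows from $n+1\le5\chi_D$.

(c) Let $z$ be uniform on $\{-1,1\}$, and take $G_\theta(z)=(z+\theta_1,\ \varepsilon\theta_2)$ with $\theta^*=0$. Let $e_1,e_2$ be the standard basis of $\mathbb R^2$. The teacher is $D_*=(\tanh(y_1/\sigma^2),0)$. By (16), the fields $\Gamma e_1$ and $Se_1$ take values in the first coordinate, while $\Gamma e_2=\varepsilon we_2$ and $Se_2=\varepsilon e_2$.

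Proposition 4.3 shows that $\Gamma e_1$ and $Se_1$ are linearly independent. Therefore $H=\operatorname{diag}(\nu,m)$, with $\nu>0$ and $m=\varepsilon^2\mathrm E w$. For small $\varepsilon$, the number $L$ does not depend on $\varepsilon$, and $\chi_G=L/m$ can take any sufficiently large value.

Let $v$ be the vector in (15) for $a=e_1$. Let $v'$ be the normalized component of $Se_1$ orthogonal to $v$. Apply Lemma C.2 to $E=\operatorname{span}(v,v',Se_2)$, with kernel eigenvalues $1$, $2/\chi_D$ and $2$ on these three orthogonal directions. For $\chi_D>2$, the critic has condition number $\chi_D$.

The Jacobian splits into two blocks. The first has the two-mode polynomial (10), with $c_1<0<c_1+c_2=\nu$. These coefficients depend only on $\pi$ and $w$. The second block has the polynomial

$$Q(\lambda)=(\lambda-1)(\lambda-t)+hm(1-t)\lambda,\qquad t=(1-2\eta)^n .$$

Suppose that the cost is finite. The roots of $Q$ have product $t$, so $|t|<1$ and hence $\eta<1$. For large $\chi_D$, Lemma A.5 applies to the first block and gives

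$$h\le C\min\{1,\ 2n/\chi_D\},$$

with $C$ depending only on $\pi$ and $w$. In particular, $\lambda_0:=1-2hm\ge1/2$ once $\chi_G\ge4CL$.

If $t\ge\lambda_0^2$, then some root of $Q$ has modulus at least $\lambda_0$. Otherwise,

$$Q(\lambda_0)=hm\big(t(2-\lambda_0)-\lambda_0\big)\le-hm\,\lambda_0(1-\lambda_0)^2\le0,$$

so $Q$ has a real root that is at least $\lambda_0$. In both cases $\vartheta\ge1-2hm$. It follows that

$$\log(1/\vartheta)\le4hm\le\frac{8CL\,n}{\chi_G\chi_D},$$

and the cost is at least $\chi_G\chi_D/(8CL)$.

Finally, matched SiD on this instance has $H=S^\top S=\operatorname{diag}(\|Se_1\|^2,\varepsilon^2)$. Its generator condition number is therefore a constant multiple of $\chi_G$, and part (a) gives cost $O(\chi_G+\chi_D)$. ∎
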